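# Near-Optimal Approximation with Biases Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with frozen random weights become universal approximators once their biases are trained. How many biases this takes has remained open. Known guarantees use biases to switch neurons off, and such masks need order $\epsilon^{-d/s}$ units to approximate all $s$-smooth functions of $d$ variables up to error $\epsilon$. We show that bias learning needs only the square root of this number, up to a factor $\log^{3/2}(1/\epsilon)$, in every $L^p$ norm with $p<\infty$. The exponent is optimal, and it equals that of ReLU networks in which all parameters are trained. The proof combines the geometric bias scaling developed for lottery tickets with a table lookup that survives arbitrary polynomially small errors in all weights. The same lookup lets a frozen random network memorize $n$ separated points with $\tilde O(\sqrt n)$ biases.

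## 1 Introduction

Large neural networks are often adapted to a task by changing a small part of their parameters. An extreme choice is to change only the biases. This works well for fine-tuning language models [3], and it serves as a model of learning without synaptic plasticity. Williams et al. [2] proved that such *bias learning* is universal even if the frozen weights are random. Their widths are enormous, and they ask how the number of trained parameters really scales with performance. They also ask whether the small advantage of biases over binary masks in their experiments is reliable.

The benchmark is set by fully trained ReLU networks. With $N$ parameters, they approximate $s$-smooth functions on $[0,1]^d$ at the optimal rate $N^{-2s/d}$ [14–17]. Masks, and hence strong lottery tickets, cannot beat $N^{-s/d}$. The faster rate relies on extracting long bit strings from single parameters, which amplifies errors in the weights exponentially. It therefore seems out of reach when the weights are random and none of them can be set, not even to zero.

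We show that it can be reached up to a logarithmic factor. Our starting point is the scaling rule that Fischer, Gadhikar and Burkholz [1] used to extend lottery tickets to nonzero biases: the scales of the weights can be traded for geometric scales of the biases and one output factor. We use it to obtain large effective weights from frozen layers. The same principle underlies our main construction. A signal that is first shrunk and then expanded returns to its original size, while a bias added in between is magnified geometrically.

Our contributions are (i) lower bounds for masks and for bias learning at any depth, (ii) a table lookup whose weights may be perturbed adversarially, provided that the biases are chosen afterwards, (iii) the rate $(N^2/\log^3N)^{-s/d}$ for bias learning in deep random networks, which is optimal up to the logarithm and separates biases from masks quadratically, and (iv) a corresponding memorization result.

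### 1.1 Related work

Williams et al. [2] treat networks with one hidden layer and recurrent networks. They use biases to select a subnetwork, and they point to the neuron pruning bounds of Malach et al. [7] for quantitative information. Chaudhari and Moura [4] study the dynamics of bias learning. Results on training normalization layers [5, 6] also tune multiplicative gains, which are not available here.

Pensia et al. [8] obtained strong lottery tickets with logarithmic overparametrization from Lueker's subset sum theorem [9], and [1] extended this to nonzero biases. Multidimensional subset sums appear in [10] and are applied to structured pruning in [11]. Ferré et al. [12] prove limitations of shallow neuron pruning. Our Lemma 3.2 is a tool in this tradition. By Corollary 2.2, no pruning theorem can give our rate on its own.

Bit extraction goes back to Bartlett, Maiorov and Meir [18]. It yields the fast rates of Yarotsky [14] and of [15–17], and the memorization theorem of Vardi, Yehudai and Shamir [19]. Shen, Yang and Zhang [20] showed that only a few parameters need to depend on the target. All these constructions prescribe the weights exactly. Our nested interval argument is related to classical ones for lacunary sequences [21]. To our knowledge, no rate beyond $N^{-s/d}$ was known for bias learning with random weights.

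### 1.2 Notation

Let $\phi(x)=\max(x,0)$. We write $\|\cdot\|$ for the maximum norm and its operator norm. The Hölder ball $\mathcal H^s$ consists of all $f:[0,1]^d\to\mathbb R$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of order $\lceil s\rceil-1$ are $(s+1-\lceil s\rceil)$-Hölder with constant $1$.

The *frozen network* $f_0(x\mid b)$ is fully connected. It has $d$ inputs, depth $2L$ with $L\ge2$, hidden ReLU layers of width $w$, and one linear output. Its weights are $W^{(l)}=\sigma_lZ^{(l)}$ with arbitrary scales $\sigma_l>0$. The entries of all $Z^{(l)}$ are independent and follow a fixed law whose density is at least $c_0$ on $[-c_0,c_0]$, for some $c_0>0$. This includes normal and uniform He or Glorot initialization. Only the $N=(2L-1)w+1$ biases $b$ are free.

A *program* is a layered network with matrices $A_l$ and biases $b_l$ in which every neuron is either a ReLU or linear. Its width includes the input layer. An *$\eta$-perturbation* replaces each $A_l$ by any $\tilde A_l$ with $\|\tilde A_l-A_l\|\le\eta$. Zero entries are perturbed as well.

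Constants $c,C$ may depend on $d$, $s$, $p$, $c_0$ and on exponents declared fixed. A quantity is *polynomial* if it is at most $L^{C}$. "For small $\eta$" means for $\eta=L^{-a}$ with any sufficiently large constant $a$.

## 2 Motivation: Masks and Shallow Networks Are Not Parameter Efficient

What could a bias achieve that a mask cannot? For a class $\mathcal G$ of continuous functions on $[0,1]^d$, put
$$\operatorname{err}(\mathcal G)=\sup_{f\in\mathcal H^s}\inf_{g\in\mathcal G}\|f-g\|_{L^1([0,1]^d)}.$$
Let $\mathcal N(n)$ be the largest number of vectors $(\mathbf 1[g(x_\nu)>0])_{\nu\le n}$, $g\in\mathcal G$, on any $n$ points. The following lemma is a version of an argument of Siegel [17].

**Lemma 2.1.** *If $n=M^d$ for an integer $M\ge1$ and $\mathcal N(n)<\frac12e^{n/8}$, then $\operatorname{err}(\mathcal G)\ge cM^{-s}$.*

Standard counting arguments [18, 22] turn it into three lower bounds.

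**Corollary 2.2.** *Fix a ReLU network with arbitrary weights, allow any positive factor on its output, and let $N\ge2$.*

*(a) If $\mathcal G$ arises by masking subsets of $N$ given neurons or parameters, then $\operatorname{err}(\mathcal G)\ge cN^{-s/d}$.*

*(b) If the network has $N$ neurons in $\ell$ layers and $\mathcal G$ arises by varying the biases, then $\operatorname{err}(\mathcal G)\ge c(\ell N\log N)^{-s/d}$.*

*(c) In the setting of (b), $\operatorname{err}(\mathcal G)\ge cN^{-2s/d}$ for every $\ell$.*

*Proof.* In (a), $\mathcal N(n)\le2^N$.

For the other parts, recall that $m$ affine functions of $b\in\mathbb R^N$ have at most $(m+1)^N$ positivity patterns. Once the activation patterns of earlier layers are fixed at all $n$ points, the pre-activations of the next layer are affine in $b$. Hence $\mathcal N(n)\le(nN+1)^{\ell N}$.

Alternatively, list one affine function of $b$ for every point, neuron and activation pattern. Their signs determine the true patterns and the signs of the outputs. Hence $\mathcal N(n)\le(nN2^N+1)^N$.

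Apply Lemma 2.1 with $n$ a large constant multiple of $N$, of $\ell N\log N$, and of $N^2$, respectively. In (b) we use $\ell\le N$. ∎

To approach the bound in (c), we thus need deep networks, and we need biases that act as more than switches.

## 3 Programming a Frozen Network

### 3.1 Output Scaling

Our programs have large weights, while frozen weights are usually small. The following identity removes this mismatch.

**Lemma 3.1** ([1, Lemma 3.1]). *In a program, multiply each $A_l$ by $\alpha_l>0$ and each $b_l$ by $\prod_{h\le l}\alpha_h$. Then the output is multiplied by $\prod_l\alpha_l$.*

It follows by induction from positive homogeneity. Since the transformation of the biases is a bijection, the functions available to bias learning depend on the weight scales only through one output factor.

### 3.2 Approximate Weights and Exact Biases

A very negative bias turns a neuron off, and a very positive one makes it linear. Two frozen layers can therefore realize any subset sum of $w$ random rank-one matrices.

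**Lemma 3.2.** *Fix $k$ and $a$. Consider a program of depth $L$ and width at most $k$, with $d$ inputs, one linear output, and weights bounded by $\Gamma=L^a$. Let $w\ge C\log(L/\delta)$, where $C$ depends on $k,a,c_0$, and put $\lambda=\Gamma^L\prod_{l=1}^{2L}\sigma_l^{-1}$. With probability at least $1-\delta$, there is an $L^{-a}$-perturbation of the program with the following property. For every choice of its biases, it coincides on $[0,1]^d$ with $\lambda f_0(\cdot\mid b)$ for some $b$.*

*If all $\sigma_l=1$, the same holds with $\lambda=1$ for a frozen network of depth $2L(1+\lceil\log_2\Gamma\rceil)$.*

This does not suffice to copy a known bit extraction network. Such a network amplifies errors by $2^{\Theta(L)}$. Subset sums of that precision require width of order $L$, so that $N$ is of order $L^2$ and we are back at the rate of masks. We need a program that works with polynomial precision.

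## 4 Existence of Biases with a Near-Optimal Rate

We first describe when weight errors are harmless. Consider a program of depth $m$ and a set $K$ of pairs (input, biases). We call the program *$\Lambda$-tame on $K$* if $m\le\Lambda$ and the following hold.

1. All inputs and neuron values on $K$ are bounded by $\Lambda$.
2. The pre-activation of each ReLU has a fixed sign on $K$ and absolute value at least $1/\Lambda$.
3. All products $G_{l,h}=A_lD_{l-1}\cdots A_{h+1}D_h$ with $0\le h\le l\le m$ have norm at most $\Lambda$. Here $D_l$ is the diagonal $0/1$ matrix that marks the linear and the active neurons of layer $l$, $D_0=I$, and $G_{l,l}=I$.

*Tame* means $\Lambda$-tame for a polynomial $\Lambda$.

**Lemma 4.1 (Error propagation).** *Let a program be $\Lambda$-tame on $K$ and let $\eta\le1/(4\Lambda^4)$. Then every $\eta$-perturbation has the same activation pattern on $K$, and thus agrees there with an affine function of the input and the biases. Its output, its derivative in the input, and its derivative in any single bias differ from the unperturbed ones by at most $2\eta\Lambda^3$.*

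### 4.1 Table Lookup with Perturbed Weights

The next lemma is the core of the paper. Its program is not tame, but it is a long chain of tame modules.

**Lemma 4.2 (Table lookup).** *Let $n$ and $\Omega$ be polynomial, with $\Omega$ a power of two. There is a program of bounded width, polynomial weights and depth $O(\sqrt{n\log L}+\log L)$ with the following property for small $\eta$. For every $\eta$-perturbation and every table $T:\{0,\dots,n-1\}\to\{0,\dots,\Omega-1\}$, there are biases such that, for all integers $0\le\nu<n$ and $0\le Y<\Omega$, every input within $1/4$ of $(\nu,Y)$ is mapped to within $1/4$ of $(T(\nu),Y)$.*

*Proof Idea.* Arrange the table in rows $i$ and columns $j$, and store column $j$ in one bias $a_j$. To read row $i$, we multiply by a base $Q$ modulo $1$ a total of $i$ times.

Under perturbation, every register leaks into this expanding computation. The leak from the index $(i,j)$ can be made almost constant for each table entry, because rounding the index repeatedly contracts its noise exponentially. We then compensate for the leak in the choice of $a_j$.

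The leak from the payload $Y$ is not constant, so $Y$ cannot be kept in a register of its own. Instead we place it in the expanding register and shrink it by $Q^{-i}$ before adding $a_j$. The expansion restores it. The full proof is in Appendix A.4.

### 4.2 Approximation and Memorization

**Theorem 4.3 (Rate of bias learning).** *Fix $d\ge1$, $s>0$ and $1\le p<\infty$. Let $\delta\in(0,1)$ and $w\ge C\log(L/\delta)$. There is a deterministic $\lambda>0$ such that the following holds with probability at least $1-\delta$ over the weights. For every $f\in\mathcal H^s$ and every Borel probability measure $\mu$ on $[0,1]^d$, there are biases $b$ with*
$$\|f-\lambda f_0(\cdot\mid b)\|_{L^p(\mu)}\le C\left(\frac{L^2}{\log L}\right)^{-s/d}.$$
*If all $\sigma_l=1$, we can take $\lambda=1$ after increasing the depth by a factor $O(\log L)$.*

*Proof Idea.* The index $\nu$ names the grid cell that contains $x$, the table stores Taylor polynomials, and the payload is a fine quantization of $x$. After the lookup we evaluate the polynomial. The weights of this program do not depend on $f$ or $\mu$, so one application of Lemma 3.2 serves all targets.

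For fixed $\delta$ and the smallest admissible width, $N$ is of order $L\log L$. Together with Corollary 2.2(c), the number $N(\epsilon)$ of biases that a frozen random network needs for error $\epsilon\le c$ on $\mathcal H^s$ satisfies
$$c\,\epsilon^{-d/(2s)}\le N(\epsilon)\le C\,\epsilon^{-d/(2s)}\log^{3/2}(1/\epsilon).$$
Masks need order $\epsilon^{-d/s}$ units, even if the weights are designed by hand.

Because the lookup preserves its payload, it can be applied repeatedly. This gives the $\tilde O(\sqrt n)$ parameter count of [19] with frozen weights.

**Corollary 4.4 (Memorization).** *Fix $d$ and $\kappa>0$, and let $w\ge C\log(L/\delta)$. There is a deterministic $\lambda>0$ such that the following holds with probability at least $1-\delta$. For any $n\le cL^2/\log L$ points $x_i\in[0,1]^d$ with pairwise distances at least $L^{-\kappa}$ and any labels $y_i\in[-1,1]$, there are biases $b$ with $|\lambda f_0(x_i\mid b)-y_i|\le L^{-\kappa}$ for all $i$.*

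## 5 Discussion

We have determined how bias learning in feedforward ReLU networks scales on Hölder classes, up to a logarithmic factor. Per trained parameter, it has the same exponent as full training. Its advantage over masks is quadratic, and this advantage requires depth.

Several limitations remain. We do not know whether the logarithmic factor is necessary. Our error bound is uniform only outside a set of polynomially small measure, so the case $p=\infty$ is open. The constants grow quickly with $d$ and $s$. Finally, these are existence results. As in every construction with the rate $N^{-2s/d}$, some parameters carry a very large number of bits, and we make no claim that gradient descent finds them.

## A Theory

### A.1 Counting signs: Proof of Lemma 2.1

Take a smooth $\psi$ with support in $(0,1)^d$ that equals a constant $c_1>0$ on $[1/4,3/4]^d$. Scale it so that, for every $M$ and all signs $\chi_\nu$,
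$$f_\chi(x)=M^{-s}\sum_{\nu\in\{0,\dots,M-1\}^d}\chi_\nu\,\psi(Mx-\nu)$$
lies in $\mathcal H^s$. Suppose that each $f_\chi$ has an approximation $g_\chi\in\mathcal G$ with $L^1$ error at most $c_12^{-d}M^{-s}/8$.

Draw $u$ uniformly from $[1/4,3/4]^d$. A wrong sign at a point $(\nu+u)/M$ means an error of at least $c_1M^{-s}$ there. The expected fraction of wrong signs among these $n$ points is thus at most $1/8$. Fix $u$ for which this bound holds on average over $\chi$. Then at least half of all $\chi$ have at most $n/4$ wrong signs.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ sign vectors. Hence $\mathcal N(n)\ge\frac12e^{n/8}$, a contradiction. ∎

### A.2 Programming a frozen network: Proof of Lemma 3.2

**Subset sums.** We use a variant of Lueker's volume argument [9]. Let $X_1,X_2,\dots$ be independent and uniform on $[-1,1]^D$, let $F=[-\frac12,\frac12]^D$, and let $0<\zeta\le\frac12$. Define
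$$S_0=[-\zeta,\zeta]^D,\qquad S_{t+1}=S_t\cup\big((S_t+X_{t+1})\cap F\big),\qquad v_t=\operatorname{vol}S_t.$$
Every point of $S_t$ is within $\zeta$ of a subset sum of $X_1,\dots,X_t$. For $y\in F$ we have $y-S_t\subset[-1,1]^D$. Conditionally on the past, this gives
$$\mathbb E[v_{t+1}-v_t]=2^{-D}v_t(1-v_t).$$
Put $\Psi_t=1/v_t-1$. Since $v_{t+1}\le2v_t$, we have $\Psi_t-\Psi_{t+1}\ge(v_{t+1}-v_t)/(2v_t^2)$. Therefore
$$\mathbb E\Psi_t\le\zeta^{-D}(1-2^{-D-1})^t.$$
For $t\ge C_D\log(1/(\zeta\delta'))$, Markov's inequality gives $1-v_t\le\Psi_t<\zeta^D$ with probability at least $1-\delta'$. The $\zeta$-neighborhood of any point of $F$ meets $F$ in volume at least $\zeta^D$, so it meets $S_t$. Thus every point of $F$ is within $2\zeta$ of a subset sum.

**Rank-one summands.** Let layer $l$ of the program have $k_l\le k$ neurons. Call the first $k_l$ neurons of frozen layer $2l$ the *carriers*. The inputs are the carriers of layer $0$.

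Neuron $i$ of layer $2l-1$ has weights $u_i$ from the previous carriers and weights $v_i$ to the next carriers, taken from the matrices $Z$. If necessary, extend these vectors to $\mathbb R^k$ by independent entries. Split the layer into groups of $k$ neurons. The sum of $v_iu_i^\top$ over a group is a product $VU$ of two independent $k\times k$ matrices.

With probability bounded below, $V$ is entrywise within $c_0/(4k)$ of $(c_0/2)I$. Then $\|V\|\le c_0$ and $\|V^{-1}\|\le4/c_0$. Conditionally on such a $V$, the density of $VU$ is bounded below on $[-\rho,\rho]^{k\times k}$, where $\rho=c_0^2/4$. So the law of $VU$ is a mixture in which the uniform law on this cube has a constant weight. Except with probability $e^{-cw}$, at least $cw$ groups are independent draws from this uniform component.

Split these groups into $R=\lceil4/\rho\rceil$ batches. For a matrix $X$ with entries in $[-2,2]$, each batch approximates $X/R$ by the previous paragraph with $D=k^2$. Take a union bound over batches and layers. For any fixed $a'$ and $w\ge C\log(L/\delta)$, with probability at least $1-\delta$, every such $X$ is within $L^{-a'}$ of a sum $\sum_{i\in S}v_iu_i^\top$, for every $l$.

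With $a'=2a$, choose sets $S_l$ such that
$$\tilde A_l=\Gamma\sum_{i\in S_l}v_iu_i^\top\quad\text{satisfies}\quad\|\tilde A_l-A_l\|\le L^{-a}.$$

**Biases.** By Lemma 3.1, it suffices to realize the program with matrices $\tilde A_l/\Gamma$ and arbitrary biases in the network with weights $Z^{(l)}$. Let $y_l(x)$ denote the layers of this program.

Assume that the carriers of layer $2l-2$ output $y_{l-1}(x)$ plus a constant, and that all other neurons of that layer output zero. As $[0,1]^d$ is compact, we can choose biases that keep the neurons in $S_l$ always active and all other non-carriers of layers $2l-1$ and $2l$ always off. The next carriers then receive $(\tilde A_l/\Gamma)y_{l-1}(x)$ plus a constant, which their biases can set to any value.

For a ReLU of the program and for the output, we set this constant to the program's bias. For a hidden linear neuron, we add a further constant that keeps it active. This completes the induction.

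For the last claim, let $g=\lceil\log_2\Gamma\rceil$. Replace each $A_l$ by $2^{-g}A_l$ followed by $g$ layers with matrix $2I$. Only the last of these layers has a bias and activation functions. All entries now lie in $[-2,2]$. An $L^{-a'}$-perturbation of these layers changes their product by $O((g+1)\Gamma L^{-a'})$, which is at most $L^{-a}$ for large $a'$. The argument above applies without rescaling. ∎

### A.3 Error propagation: Proof of Lemma 4.1

Put $E_l=\tilde A_l-A_l$, and run the perturbed program with its activation functions replaced by the matrices $D_l$. Write $h_l,\tilde h_l$ for the pre-activations and $\tilde y_l$ for the perturbed neuron values. Telescoping gives
$$\tilde h_l-h_l=\sum_{g=1}^lG_{l,g}E_g\tilde y_{g-1},\qquad \tilde G_{l,h}-G_{l,h}=\sum_{g=h+1}^lG_{l,g}E_gD_{g-1}\tilde G_{g-1,h}.$$
By induction on $l$, both differences have norm at most $2\eta\Lambda^3\le1/(2\Lambda)$, and $\|\tilde y_l\|,\|\tilde G_{l,h}\|\le2\Lambda$.

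No ReLU changes its sign, so this computation agrees with the true perturbed program on $K$. The derivatives in question are $D_m\tilde G_{m,0}$ and the columns of $D_m\tilde G_{m,h}$. ∎

### A.4 Table lookup: Proof of Lemma 4.2

**Step 1: Elementary modules.** Values that are needed later are carried along by linear neurons.

*Threshold.* The function $H_r(y)=\phi(y/r+\frac12)-\phi(y/r-\frac12)$ equals $\mathbf 1[y>0]$ for $|y|\ge r$. There its derivative is zero, and both pre-activations have absolute value at least $\frac12$. We write $H=H_{1/4}$.

*Selection.* For $e\in\{0,1\}$ and $|y|,|y'|\le R-1$,
$$\operatorname{sel}(e;y,y')=\phi\big(y+R-3R(1-e)\big)+\phi(y'+R-3Re)-R$$
equals $y$ if $e=1$ and $y'$ if $e=0$. Both pre-activations have absolute value at least $1$.

*Splitting.* Let $y\in[q+r,q+1-r]$ for an integer $0\le q<2^h$. Start from $(y_1,y_2)=(0,y)$. For $g=h-1,\dots,0$, move the amount $2^gH_r(y_2-2^g)$ from $y_2$ to $y_1$. The result is $(q,y-q)$.

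Each stage of a splitting has bounded depth and the identity as its Jacobian. Every product $G_{l,h}$ therefore reduces to a bounded number of layer matrices.

So all three modules are tame on the sets on which their discrete outcome is fixed, as long as $1/r$, $R$, $2^h$ and the values are polynomial. The same holds for compositions of boundedly many modules. In particular, depth $O(\log L)$ suffices to round a number within $1/4$ of a polynomial nonnegative integer, by splitting $y+\frac12$. It also suffices to divide such an integer $y$ by a power of two $J$ with remainder, by splitting $(y+\frac12)/J$.

**Step 2: Reduction to one analog register.** Let $J$ be the least power of two with $J\ge\sqrt{n\log L}$, and let $B=\lceil n/J\rceil$. Write $\nu=(i-1)J+(j-1)$ with $1\le i\le B$ and $1\le j\le J$. Put
$$\tau=\frac1{128\Omega^2},\qquad y_{ij}=\frac12+\frac{\Omega\,T(\nu)}{16\Omega^2}\in\left[\tfrac14,\tfrac34\right],$$
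where $T(\nu)=0$ for $\nu\ge n$. For an interval $Z$, let
$$K_{ij}(Z)=\{(u,v,z):|u-i|\le\tfrac14,\ |v-j|\le\tfrac14,\ z\in Z\},\qquad K_{ij}=K_{ij}\left(\left[\tfrac38,\tfrac58\right]\right).$$
We will build a core program of depth $O(J+B\log L)$. For small $\eta$ and every $\eta$-perturbation, we will find biases such that its final $z$-coordinate satisfies
$$\left|z_{\rm out}-\left(y_{ij}+z-\tfrac12\right)\right|\le\tau\qquad\text{for all }i,j\text{ and }(u,v,z)\in K_{ij}.\tag{1}$$

This proves the lemma. A tame module rounds the input and computes $\big(i,j,\frac12+Y/(16\Omega^2)\big)$. By Lemma 4.1, its perturbed output has error at most $\tau$ and lies in $K_{ij}$. By (1), $16\Omega^2(z_{\rm out}-\frac12)$ is within $1/4$ of $\Omega T(\nu)+Y$. A second tame module rounds this number and divides it by $\Omega$ with remainder.

**Step 3: The core program.** Let $r=\tau/(32B)$, and let $Q$ be the power of two in $[1/r,2/r)$. The core applies the modules
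$$\mathrm{Shrink}_1,\dots,\mathrm{Shrink}_B,\ \mathrm{Load},\ \mathrm{Expand}_1,\dots,\mathrm{Expand}_B$$
to the state $(u,v,z)$. **Every module ends by rounding $u$ and $v$.** The modules with index $t$ first compute $e=H(u-t+\frac12)=\mathbf 1[t\le i]$. They act on $z$ as follows.

- $\mathrm{Shrink}_t$ replaces $z$ by $\operatorname{sel}\big(e;\frac12+(z-\frac12)/Q,\ z\big)$.
- $\mathrm{Load}$ runs through $m=1,\dots,J$. It computes $e_m=H(v-m+\frac12)-H(v-m-\frac12)=\mathbf 1[m=j]$ and adds $\phi(a_m-1+e_m)$ to $z$. Finally, it subtracts $\frac12$. The numbers $a_m\in[\frac14,\frac34]$ enter only as biases, and the net effect is $z\mapsto z+a_j-\frac12$.
- $\mathrm{Expand}_t$ splits $\operatorname{sel}(e;Qz,\frac12)$ with margin $r$ to obtain its fractional part $z'$. It replaces $z$ by $\operatorname{sel}(e;z',z)$.

We use $R=Q+1$ in the selections. The width is bounded, the weights are polynomial, and the depth is $O(J+B\log L)$.

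For $t\le i$, $\mathrm{Expand}_t$ is tame on each of the sets
$$K_{ij}\big([(q+r)/Q,\ (q+1-r)/Q]\big),\qquad q=0,\dots,Q-1.$$
All other modules are tame on $K_{ij}([0,1])$. For $\mathrm{Load}$, this holds jointly for all $a_m\in[\frac14,\frac34]$, because each of its $J$ stages has bounded depth and the identity as its Jacobian.

On each of these sets, the unperturbed module outputs $u=i$ and $v=j$. Its Jacobian is $\alpha\Pi$, where $\Pi=\operatorname{diag}(0,0,1)$. Here $\alpha=1/Q$ for $\mathrm{Shrink}_t$ with $t\le i$, $\alpha=Q$ for $\mathrm{Expand}_t$ with $t\le i$, and $\alpha=1$ otherwise.

**Step 4: Derivatives of the perturbed core.** Choose $\gamma>0$, with $1/\gamma$ polynomial, such that
$$\theta:=(1+Q\gamma)^{2B+1}-1\le r.$$
Note that $(2B+1)\gamma\le\theta$. For small $\eta$, Lemma 4.1 shows that each perturbed module is affine on the sets above, with values and derivatives within $\gamma$ of the unperturbed ones. In particular, $u$ and $v$ stay within $1/4$ of $i$ and $j$ as long as $z$ stays in these sets.

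The neurons that hold $a_m$ with $m\ne j$ remain off. Hence the trajectory from $K_{ij}$ does not depend on these $a_m$ at all, and we can treat each column separately. Fix $j$ and write $a=a_j$.

For $\xi=(u,v,z)\in K_{ij}$, let $z_{i,t}(\xi,a)$ be the perturbed $z$-coordinate after $\mathrm{Expand}_t$, where $t=0$ refers to the state after $\mathrm{Load}$. Up to that state, the $z$-coordinate stays within $\frac18+\frac14+(B+1)\gamma<\frac12$ of $\frac12$. So the state after $\mathrm{Load}$ is affine on $K_{ij}\times I_0$, where $I_0=[\frac14,\frac34]$, and $z_{i,0}\in(0,1)$.

For $t\le i$, call an interval $I\subset I_0$ *$(i,t)$-safe* if there is one integer $q$ with
$$Qz_{i,t-1}(\xi,a)\in[q+r,\ q+1-r]\qquad\text{for all }(\xi,a)\in K_{ij}\times I.$$
Suppose that $t\le i$ and that $I$ is $(i,t')$-safe for all $t'<t$. By induction, and since $\gamma<r$, the function $z_{i,t-1}$ is affine on $K_{ij}\times I$ and has values in $(0,1)$.

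Every perturbed Jacobian along the way has the form $\alpha(\Pi+E)$ with $\|E\|\le Q\gamma$. As $\Pi^2=\Pi$ and $\|\Pi\|=1$, a product of at most $2B+1$ factors $\Pi+E$ is within $\theta$ of $\Pi$. The derivative of $\mathrm{Load}$ in $a$ is within $\gamma$ of $(0,0,1)^\top$. Setting $g_i(a)=Qz_{i,t-1}\big((i,j,\frac12),a\big)$, we conclude that on $I$
$$g_i\text{ is affine with slope in }\left[\tfrac12Q^t,\ 2Q^t\right],\tag{2}$$
$$\left|Qz_{i,t-1}(\xi,a)-g_i(a)-Q^{t-i}\left(z-\tfrac12\right)\right|\le Q^{t-i}\theta.\tag{3}$$
We have no control over the intercepts of the $g_i$, and we will not need any.

**Step 5: Choice of the bias.** We construct closed intervals $I_0\supset I_1\supset\dots\supset I_B$ with $|I_t|\ge8rQ^{-t}$, such that $I_t$ is $(i,t)$-safe for all $i\ge t$. Given $I_{t-1}$, the estimates (2) and (3) hold on it for all $i\ge t$.

First we write the entry of row $t$. The interval $g_t(I_{t-1})$ has length at least $4rQ\ge4$, so it contains $[q,q+1]$ for some integer $q$. Let
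$$I'=\{a\in I_{t-1}:|g_t(a)-q-y_{tj}|\le\tau/2\}.$$
By (2), $\frac12\tau Q^{-t}\le|I'|\le2\tau Q^{-t}$. By (3), on $K_{tj}\times I'$,
$$\left|Qz_{t,t-1}(\xi,a)-q-\left(y_{tj}+z-\tfrac12\right)\right|\le\tau/2+\theta.\tag{4}$$
As $y_{tj}+z-\frac12\in[\frac18,\frac78]$, the interval $I'$ is $(t,t)$-safe.

Next we keep the later rows away from the discontinuities of the fractional part. For $i>t$, the interval $g_i(I')$ has length at most $4\tau$, and $4\tau+4r<1$. The points of $I'$ at which $g_i$ has distance less than $2r$ from the integers therefore form a single interval, of length at most $8rQ^{-t}$.

Remove these at most $B-1$ intervals. At most $B$ closed intervals remain, of total length at least
$$(\tau/2-8rB)Q^{-t}=8rBQ^{-t}.$$
Let $I_t$ be the longest one. For $i>t$, (3) shows that $Qz_{i,t-1}(\xi,a)$ differs from $g_i(a)$ by at most $(\frac18+\theta)/Q\le r$. So $I_t$ is $(i,t)$-safe, which completes the construction.

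Choose any $a_j\in I_B$. In row $i$, the module $\mathrm{Expand}_i$ outputs $Qz_{i,i-1}-q$ up to error $\gamma$, and (4) applies with $t=i$. Each later module changes $z$ by at most $\gamma$, so $z$ stays in $[0,1]$. The total error is at most $\tau/2+\theta+B\gamma\le\tau$. This is (1). ∎

### A.5 Rate of bias learning: Proof of Theorem 4.3

For bounded $L$ the zero function suffices, so let $L$ be large. Let $M$ be the largest power of two with $n=M^d\le cL^2/\log L$, for a small constant $c\le1$. Let $P$ be the least power of two with $P\ge2\max(M,M^s)$, and let $r'=M^{-sp}/(4d)$. The program has four parts.

**Encoding.** For $\omega\in(0,1)$, call $x$ *good* if every coordinate $(P-1)x_h+\omega$ has distance at least $r'$ from the integers. By averaging over $\omega$, we can choose it such that the other points have $\mu$-measure at most $2dr'\le M^{-sp}$. Note that $\omega$ is a bias.

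For good $x$, splitting computes $q_h=\lfloor(P-1)x_h+\omega\rfloor\in\{0,\dots,P-1\}$. Let $Y$ be the integer with base $P$ digits $q_h$, and let $\nu$ be the integer with base $M$ digits $\lfloor q_hM/P\rfloor$. The module that computes $(\nu,Y)$ is tame on each set of good points with fixed $q$. Its perturbed output is thus within $1/4$ of $(\nu,Y)$.

The point $\hat x=q/(P-1)$ lies in $[0,1]^d$ and satisfies
$$|f(x)-f(\hat x)|\le CP^{-\min(s,1)}\le CM^{-s}.$$

**Lookup.** All $\hat x$ with the same $\nu$ lie in a subcube of side at most $1/M$. On it, the Taylor polynomial of degree $\lceil s\rceil-1$ at a corner approximates $f$ up to $CM^{-s}$. In the monomial basis it has a constant number $D$ of coefficients, all bounded by a constant $C_1$.

Round each coefficient to one of $P$ equally spaced values in $[-C_1,C_1]$. This adds an error $O(1/P)$. Let $T(\nu)$ have the indices of these values as its base $P$ digits, and apply Lemma 4.2 with $\Omega=P^{\max(d,D)}$.

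**Evaluation.** A tame module rounds the result and recovers $\hat x$ and the coefficients. We evaluate the polynomial by Yarotsky's method [13]. With $\Delta(t)=2t-4\phi(t-\frac12)$, we have
$$t^2=t-\sum_{g\ge1}4^{-g}\Delta^{\circ g}(t)\qquad\text{on }[0,1].$$
Truncation, rescaling and polarization give products of bounded numbers. So a program with bounded width, bounded parameters and depth $O(\log L)$ evaluates the polynomial up to error $M^{-s}$. It amplifies errors in its inputs and weights by at most $C^{O(\log L)}$, which is polynomial. For small $\eta$, its output $y$ is therefore within $CM^{-s}$ of $f(x)$ at every good $x$.

**Clipping.** We apply $y\mapsto1-\phi(2-\phi(y+1))$ in three layers of width one. This clips $y$ to $[-1,1]$. Even after perturbation, the second neuron takes values in $[0,2]$ for every input, because its only incoming weight stays negative.

The total depth is $O(\sqrt{n\log L}+\log L)$. It is at most $L$ if $c$ is small and $L$ is large. We pad it to $L$ with linear layers of width one. For small $\eta$, the perturbed output is bounded by $2$ everywhere, and it is within $CM^{-s}$ of $f$ at good points. Its $L^p(\mu)$ error is at most
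$$CM^{-s}+3\,(M^{-sp})^{1/p}\le C'\left(\frac{L^2}{\log L}\right)^{-s/d}.$$

The width of the program is constant and its weights are polynomial. Neither the weights nor the admissible $\eta$ depend on $f$ or $\mu$. Lemma 3.2, with a sufficiently large exponent $a$, gives both claims of the theorem. ∎

### A.6 Memorization: Proof of Corollary 4.4

By taking $c$ small, we may assume that $L$ is large. Use the encoding of A.5 with the empirical measure of the points, $r'=1/(4dL^2)$, and a polynomial power of two $P\ge8L^\kappa+1$. The exceptional set has measure less than $1/n$, so all points are good. By separation, their codes $Y$ are distinct.

Let $2^h$ be the least power of two with $2^h\ge cL^2/\log L$. Sort the codes as $Y_{(0)}\le\dots\le Y_{(2^h-1)}$, repeating the largest one as needed. We run a binary search that starts from $\nu=0$. At level $g=0,\dots,h-1$, Lemma 4.2 looks up
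$$T_g(\nu)=Y_{((2\nu+1)2^{h-g-1})}$$
in a table of size $2^g$, with $(\nu,Y)$ packed into the payload. A tame module then rounds and unpacks the result, and replaces $\nu$ by $2\nu+H(Y-T_g(\nu)+\frac12)$.

At the end, $Y_{(\nu)}=Y$. A last lookup returns the index of the label, rounded to one of $P$ equally spaced values in $[-1,1]$. An affine map recovers the label up to $L^{-\kappa}$. Each lookup accepts any input within $1/4$ of the correct one, so their biases can be chosen separately.

The total depth is
$$\sum_{g=0}^hO\big(\sqrt{2^g\log L}+\log L\big)=O\big(\sqrt c\,L+\log^2L\big)\le L.$$
We pad it to $L$ and apply Lemma 3.2. ∎
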